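\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\hat}{\widehat}

\title{\bf Fine-tuning Factor Augmented Regression under Loading Shift:\\ Exact Minimax Rates without a Density Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
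Chai, Fan, Gao and Yin (2026) studied high-dimensional nonparametric regression in which the target regression is a simple function of the source regression. They obtained the minimax rate of fine-tuning up to logarithms, assuming a bounded density ratio between the two covariate laws. In a factor model, an arbitrarily small change of the loading space can violate this assumption. We remove the assumption and determine the minimax rate, up to constants, for every size of shift. The rate has a new term with two parts. In the first, each component of the source function loses one derivative. The second couples the roughest component with the hardest one, so the usual dimension-adjusted smoothness no longer determines the rate. A change in a single loading already forces both parts. One penalized least squares procedure attains the rate without knowing the smoothness, the composition structure or the shift. Under a bounded density ratio it gives the earlier bound with the logarithms of the sample sizes removed.
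\end{abstract}

\section{Introduction}

A model trained on a large source sample can serve as a ready-made feature for a small target task. Chai, Fan, Gao and Yin \cite{CFGY} developed this idea for high-dimensional nonparametric regression and called it source-model-augmented residual tuning (SMART). Their estimator, SMART-FAN-Lasso, fits a factor augmented network to the source, freezes it, and feeds its output to a second network trained on the target. Their main result \cite[Theorem 3]{CFGY} bounds its excess risk, and their lower bound matches it up to logarithmic factors.

That theorem requires a bounded density ratio between the $p$-dimensional covariates \cite[Assumption 7]{CFGY}. In their model, however, covariate shift means a change of the loading matrix. If the factors and idiosyncratic components are independent and keep their laws, any new loading direction destroys absolute continuity (Proposition~\ref{prop:singular}). The cost of a shift in the loading space was therefore left open.

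We determine this cost. We measure shift by how far the low-dimensional input of the source function must be moved before the source covers it. This quantity is defined for every source--target pair. We prove an upper bound for every distribution of the displacement, and a lower bound of the same order. To attain the bound, we keep many fits to the source sample and let the target sample choose among them.

\subsection{Problem Formulation}

We observe independent i.i.d.\ samples of sizes $n_P$ and $n_Q$ from a source $P$ and a target $Q$.

\textbf{Factor Model for Covariates.} For $*\in\{P,Q\}$,
\begin{equation}\label{eq:model}
x^*=B^*f^*+u^*\in\R^p,\qquad y^*=m^*+\epsilon^*,\qquad m^*=\E[y^*\mid f^*,u^*].
\end{equation}
The loadings $B^*\in\R^{p\times r}$ are unknown, and only $(x^*,y^*)$ is observed.

\textbf{Regression Functions.} The SMART model links the two domains by
\begin{equation}\label{eq:smart}
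m^P=g^P(z^P),\qquad m^Q=h\big(f^Q,u^Q_J,g^P(z^Q)\big).
\end{equation}
Here $z^*$ is the input of the source function, formed from the factors and a few coordinates $J^P\subset[p]$. The sets $J,J^P$ and the functions $g^P,h$ are unknown. Both functions are compositions of $\beta$-smooth functions of $t$ variables, with $(\beta,t)$ in finite sets $\cP^P$ and $\cP$ respectively. Write $\gamma_P$ and $\gamma$ for the smallest value of $\beta/t$ in these sets.

\subsection{Preview of Main Results}

For strong factors and a bounded density ratio, the rate of \cite{CFGY} is
\begin{equation}\label{eq:old}
\Big[\frac{\log(n_P+n_Q)}{n_P+n_Q}\Big]^{\frac{2\gamma_P}{2\gamma_P+1}}+\Big(\frac{\log n_Q}{n_Q}\Big)^{\frac{2\gamma}{2\gamma+1}}+\frac{\log p}{n_Q}+\frac1p .
\end{equation}
Suppose instead that the latent variables have the same law in both domains, and that $\norm{B^Q-B^P}_{\max}\le\varepsilon\le1$. We show that the minimax excess risk is of exact order
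\begin{equation}\label{eq:new}
\underbrace{(n_P+n_Q)^{-\frac{2\gamma_P}{2\gamma_P+1}}+n_Q^{-\frac{2\gamma}{2\gamma+1}}}_{=:\ \Delta}\ +\ \frac{\log p}{n_Q}+\frac1p+\Phi(\varepsilon),
\end{equation}
truncated at one. To define $\Phi$, let
\[
\varphi(\rho,\theta)=\rho^{\frac{2}{2\theta+1}}\,n_Q^{-\frac{2\theta}{2\theta+1}},
\]
the classical rate for a ball of radius $\rho$ and dimension-adjusted smoothness $\theta$. If $g^P$ has at least two layers, let $\alpha=1\wedge\min_{(\beta,t)\in\cP^P}(\beta-1)$. If it has one layer, let $\alpha=1$. Then
\begin{equation}\label{eq:Phi}
\Phi(\varepsilon)=\max_{(\beta,t)\in\cP^P}\Big\{\varphi\big(1,\tfrac\beta t\big)\wedge\varphi\big(\varepsilon,\tfrac{\beta-1}t\big)\Big\}\ \vee\ \Big\{\varphi(\varepsilon^\alpha,\gamma_P)\wedge\varphi(\varepsilon,\alpha\gamma_P)\Big\}.
\end{equation}

The first part of \eqref{eq:Phi} is the cost of learning, from target data, a correction of size $\varepsilon$ that has one derivative fewer than the component it corrects. The second part comes from composition. A rough outer function can hide a feature of an inner function on the source and expose it on the target.

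For example, take two layers and $\varepsilon=n_Q^{-1/4}$. Then
\begin{equation}\label{eq:example}
\Phi(\varepsilon)=\begin{cases}n_Q^{-2/3}&\text{if }\cP^P=\{(2,4)\}\text{ or }\cP^P=\{(1,1)\},\\ n_Q^{-1/2}&\text{if }\cP^P=\{(2,4),(1,1)\}.\end{cases}
\end{equation}
For $\{(2,4)\}$, the rate is polynomially faster than both the target-only rate $n_Q^{-1/2}$ and the Lipschitz bound $\varepsilon^2=n_Q^{-1/2}$. Allowing univariate Lipschitz components as well leaves $\gamma_P$ unchanged, yet it removes the whole benefit of the source.

Compared with \cite[Theorem 3]{CFGY}, our upper bound needs no absolute continuity, no knowledge of $(\gamma_P,\gamma)$, and no condition $n_P\gtrsim(\log p)^{2\gamma_P+1}$. It also leaves no logarithmic gap. Our estimator is a sieve estimator rather than a trained network, and we make no claim of computational efficiency.

\subsection{Related Works}

\textbf{Transfer Learning and Distribution Shift.} Nonparametric rates under unbounded density ratios are usually stated through the masses of small balls or through moments of densities \cite{KM,PMW,Zam}. In such settings the two samples together can beat each sample alone \cite{ZY,Zam}, also when a known operator links the regressions \cite{XZY}. For composition models, Xu et al.\ \cite{XXKW} obtain rates up to logarithms, with a common regression function and sub-Gaussian density ratios. The rate \eqref{eq:new} concerns laws that may be mutually singular, linked by an unknown function. Additive Wasserstein bounds are standard in domain adaptation \cite{Shen}, and the combination of transport with a bounded density ratio appears in \cite{Wu}. Definition~\ref{def:disp} uses that combination.

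\textbf{Foundations of Fine-Tuning.} Target regressions that are transformations of a source model are studied in \cite{Du,CFGY}; see also \cite{KH}. Rates that depend on the size of a posterior drift appear in \cite{CP}. The idea of using target data to choose among hypotheses that fit the source comes from earlier work, in particular that of Hanneke and Kpotufe \cite{HK19,HK24}; see \cite{LYF} for a practical version. We determine how many such hypotheses a composition model requires, and the resulting rate.

\textbf{Nonparametric Deep Learning Theory.} For a single sample, the hardest component of a composition determines the rate \cite{SH,KL}. Model selection adapts to composite structure \cite{BB}. Our removal of the logarithms uses classical tools: Kolmogorov--Tikhomirov nets \cite{KT} and complexity-penalized least squares \cite{Barron}. The new ingredients are the increment bound in Lemma~\ref{lem:cell} and the constructions showing that it is sharp.

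\textbf{High-Dimensional Factor Models.} We use the diversified projections of Fan and Liao \cite{FL}. Our treatment of the factor error follows Fan and Gu \cite{FG}, who also proved lower bounds of order $1/p$ and $\log p/n$ for one domain.

\subsection{Notation and preliminaries}

Fix an integer $d\ge2$ and constants $R\ge c_0\ge2$. The integer $d$ bounds the number of factors, the sparsities, the depths, the arities and the smoothness indices. Constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(d,c_0,R)$ and the penalty level $\lambda$. We assume $p,n_Q\ge2$. We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_{\max}$ for the largest absolute entry, $\nu_{\min}$ for the least singular value, and $[\cdot,\cdot]$ for concatenation. Put $D=2d$. Vectors such as $[f,u_J]$ are padded with zeros to length $D$.

\textbf{H\"older Smoothness.} Let $1\le\beta\le d$, $t\in[d]$ and $q=\lceil\beta\rceil-1$. The class $\cC(\beta,t)$ consists of the maps $G:[-R,R]^t\to[-R,R]$ whose partial derivatives of order at most $q$ are bounded by $R$, and whose derivatives of order $q$ are $(\beta-q)$-H\"older with constant $R$. As in \cite{SH}, the whole H\"older norm is bounded. All these maps are $C$-Lipschitz.

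\section{Model}

\subsection{Factor augmented nonparametric model}

\begin{assumption}[Boundedness, weak dependence and noise]\label{as:reg}
We have $0\le r\le d$. In each domain, the entries of $B,f,u$ are bounded by $c_0$, and $\E f=0$, $\E ff^\top=I_r$, $\E u=0$ and $\sum_{j,k}|\E u_ju_k|\le c_0p$. The noise satisfies $\pr(|\epsilon|>\tau\mid x)\le2e^{-\tau^2/c_0}$ for all $\tau>0$.
\end{assumption}

These conditions are among those of \cite{CFGY}. We call $B$ \emph{pervasive} if $\lambda_{\min}(B^\top B)\ge p/c_0$. The excess risk of a predictor $m$ is
\[
\cE^*(m)=\E|m(x^*)-m^*|^2,
\]
where the expectation is over a fresh observation. Its in-sample version is $\hat\cE^*(m)$.

\subsection{Hierarchical decomposition of regression functions}

\begin{definition}[Hierarchical composition model \cite{KL}]
Let $\cP\subset[1,d]\times[d]$ be finite and nonempty. The class $\cH(D,0,\cP)$ consists of the coordinate functions on $[-R,R]^D$. For $l\ge1$,
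\[
\cH(D,l,\cP)=\{G(g_1,\dots,g_t):\ (\beta,t)\in\cP,\ G\in\cC(\beta,t),\ g_i\in\cH(D,l-1,\cP)\}.
\]
Put $\gamma(\cP)=\min_{(\beta,t)\in\cP}\beta/t$.
\end{definition}

Coordinate projections belong to every $\cC(\beta,t)$, so these classes increase with $l$. In \cite{CFGY}, affine components are given $\beta=\infty$. Giving them a large finite $\beta$ does not change $\gamma(\cP)$ when $\gamma(\cP)<\infty$, which is the case we treat.

\subsection{Source model transferability}

\begin{assumption}[SMART]\label{as:smart}
Equation \eqref{eq:smart} holds with $g^P\in\cH(D,l^P,\cP^P)$ and $h\in\cH(D+1,l,\cP)$, where $l^P,l\in[d]$ and $|J|,|J^P|\le d$. Each $z^*\in[-R,R]^D$ is a function of $(f^*,u^*)$, and for some unknown matrix $M^*$ with $\norm{M^*}_{\max}\le R$,
\begin{equation}\label{eq:input}
\E\big\|z^*-M^*[f^*,u^*_{J^P}]\big\|^2\le R\,(1\wedge r)/p .
\end{equation}
\end{assumption}

There are three ways of evaluating the source function on the target in \cite{CFGY}. They occur in the footnote to its Assumption 1, in its proofs, and in its simulations, respectively.
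\begin{itemize}
\item[(V1)] $z^P=[f^P,u^P_{J^P}]$ and $z^Q=Z(x^Q)$, where $Z(x)=[Ax,(x-B^PAx)_{J^P}]$ and $A=(B^{P\top}B^P)^{-1}B^{P\top}$. In this version we take $B^P$ pervasive.
\item[(V2)] $z^*=Z(x^*)$, where $Z(x)=x_{J^P}$.
\item[(V3)] $z^*=[f^*,u^*_{J^P}]$.
\end{itemize}
All three meet the conditions on $z^*$ once $R$ is large in terms of $(d,c_0)$. This is immediate for (V2) and (V3). In (V1), pervasiveness and weak dependence give
\begin{equation}\label{eq:A}
\norm A_{\max}\lesssim1/p,\qquad\E\norm{Au^*}^2\lesssim(1\wedge r)/p,
\end{equation}
with constants free of $R$. Moreover, $Z(x^Q)$ is a bounded linear function of $[f^Q,u^Q_{J^P},Au^Q]$.

The following notion replaces the density ratio assumption.

\begin{definition}[Displacement bound]\label{def:disp}
A random variable $\xi\in[0,1]$ is a \emph{displacement bound} if there is a random pair $(z,z')$ such that $z$ has the law of $z^Q$, the law of $z'$ is at most $c_0$ times the law of $z^P$, and $1\wedge\norm{z-z'}$ is stochastically dominated by $\xi$.
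\end{definition}

The choice $\xi\equiv1$ is always valid. The choice $\xi\equiv0$ asks for a bounded density ratio only in $D$ dimensions. Neither $\xi$ nor the coupling is used by the estimator.

\section{Methodology}

A \emph{code length} on a countable indexed family $\cM$ is a map $\ell$ with $\sum_{m\in\cM}e^{-\ell(m)}\le1$. The \emph{penalized fit} over $\cM$ on a sample is a minimizer of
\begin{equation}\label{eq:pls}
\sum_i\{y_i-m(x_i)\}^2+\lambda\,\ell(m).
\end{equation}
A minimizer exists because $\{\ell\le L\}$ is finite for each $L$. Ties are broken in a fixed order. Throughout, $\lambda$ is a constant that is large in terms of $(c_0,R)$.

\subsection{Diversified projections for factor estimation}

For each domain, let $\cW^*$ be a nonempty list of at most $n_Q$ matrices in $[-R,R]^{p\times d}$. The lists are independent of the samples, and we condition on them. The setting of \cite{CFGY} corresponds to one given matrix per domain, padded with zero columns. Put
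\[
\nu_*=1\wedge\max_{W\in\cW^*}\nu_{\min}(p^{-1}W^\top B^*),\qquad\delta_f=\frac{1\wedge r}{p\,\nu^2}.
\]
Here $\nu=\nu_P\wedge\nu_Q$ if $n_P\ge n_Q$, and $\nu=\nu_Q$ otherwise. If $r=0$, set $\nu_*=1$.

An \emph{adapter} for domain $*$ is a map
\[
a(x)=\mathrm{trun}_R\big(T\,[p^{-1}W^\top x,\ x_S]\big)\in[-R,R]^D .
\]
Here $W\in\cW^*$, the set $S\subset[p]$ has at most $d$ elements, $T$ has entries in $n_Q^{-1}\mathbb Z$, and $\mathrm{trun}_R$ clips each coordinate to $[-R,R]$. Since $\sum_{i\in\mathbb Z}(3+|i|)^{-2}<1$, a code length is
\[
\ell(a)=\log|\cW^*|+\log(d+1)+|S|\log p+2\sum_{i,j}\log(3+n_Q|T_{ij}|).
\]

\subsection{Cells of composition functions}

Fix a \emph{level} $k\in\mathbb N$ and an arity $t\in[d]$. Let $N=d\lceil k^{1/t}\rceil$, and take the regular grid in $[-R,R]^t$ with $N+1$ points per axis. For each integer $0\le j\le d\log_2N$, partition the set
\[
\bigcup\{\cC(\beta,t):\ 1\le\beta\le d,\ N^{-\beta}\le2^{-j}\}
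\]
according to the array of integers $\lfloor2^jG(w)\rfloor$, where $w$ runs over the grid. The parts, over all $j$, are the \emph{component cells} of level $k$.

Now take a rooted ordered tree of depth at most $d$, with at most $d$ children per node. Label each leaf by an input coordinate, and each internal node by a level-$k$ component cell of the right arity. The set of all compositions obtained by picking one function at each node is a \emph{cell} of level $k$. Let $\mathfrak U_k$ be the finite family of these cells. The input dimension is $D$ or $D+1$, according to context. A cell $U\in\mathfrak U_k$ has code length $\ell(U)=k+\log|\mathfrak U_k|$.

For any two cells $U,V$ that intersect, of any levels, fix a function $g_{U,V}\in U\cap V$. Write $g_V=g_{V,V}$.

\subsection{Fine-tuning for covariate and posterior shift}

\textbf{Source stage.} For each cell $U$ and each source adapter $a$, compute on the source sample the penalized fit over
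\[
\{g_{U,V}\circ a:\ V\cap U\ne\emptyset\},\qquad\text{with code length }\ell(V).
\]
Write the result as $\hat g_{U,a}\circ a$. Thus $\hat g_{U,a}$ is a fine fit to the source that is confined to the coarse cell $U$. Also compute one unconstrained fit $\hat s$ over $\{g_V\circ a\}$, with code length $\ell(V)+\ell(a)$. It plays the role of the frozen model in \cite{CFGY}.

\textbf{Target stage.} The \emph{features} are $\hat s$, with $\ell(\hat s)=1$, and the functions
\[
s=\hat g_{U,a}\circ a',\qquad\ell(s)=1+\ell(U)+\ell(a)+\ell(a'),
\]
where $a'$ is a target adapter. The estimator $\hat m$ is the penalized fit on the target sample over
\begin{equation}\label{eq:est}
x\mapsto g_V\big(a''(x),s(x)\big),\qquad\text{with code length }\ell(V)+\ell(a'')+\ell(s).
\end{equation}
Here $V$ is a cell with $D+1$ inputs, $a''$ is a target adapter and $s$ is a feature. Apart from the data and the lists $\cW^*$, the procedure uses only $d$, $R$ and $\lambda$.

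\section{Theory for factor transfer}\label{sec:factor}

The first two results compare the two ways of describing a loading shift.

\begin{proposition}[Failure of absolute continuity]\label{prop:singular}
Let Assumption~\ref{as:reg} hold. Suppose that $(f,u)$ has the same law in both domains, with $f$ independent of $u$. If the column space of $B^Q$ is not contained in that of $B^P$, then the law of $x^Q$ is not absolutely continuous with respect to the law of $x^P$.
\end{proposition}

\begin{proposition}[Displacement under loading shift]\label{prop:disp}
Let Assumption~\ref{as:reg} and one of (V1)--(V3) hold. Suppose that $(f,u)$ has the same law in both domains and that $\norm{B^Q-B^P}_{\max}\le\varepsilon$. Then there is a displacement bound with $\E\xi^2\lesssim\varepsilon^2+(1\wedge r)/p$. In (V3), one may take $\xi\equiv0$ for any loadings.
\end{proposition}

For pervasive factors, raw covariate vectors can serve as the projections.

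\begin{proposition}[Projections from held-out covariates]\label{prop:W}
Let Assumption~\ref{as:reg} hold, let $B^*$ be pervasive and let $p\ge C$. Arrange $Ld$ held-out covariate vectors as the columns of $L$ matrices, and let $\cW^*$ be this list. Then $\nu_*\ge c$ with probability at least $1-e^{-cL}$.
\end{proposition}

\section{Theory for regression fine-tuning}\label{sec:main}

\subsection{Oracle-type upper bound}

For $k\in\mathbb N$ and $\varepsilon\ge0$, define
\begin{equation}\label{eq:Omega}
\Omega_k(\varepsilon)=\max_{(\beta,t)\in\cP^P}\Big\{k^{-\beta/t}\wedge\varepsilon k^{-(\beta-1)/t}\Big\}\ \vee\ \Big\{\varepsilon^\alpha k^{-\gamma_P}\wedge\varepsilon k^{-\alpha\gamma_P}\Big\}.
\end{equation}
Within a suitable level-$k$ cell, this bounds how much the error of a fit can change over a distance $\varepsilon$. Selecting the cell costs $k/n_Q$. The best trade-off is
\[
\Psi(\xi)=\min_{k\in\mathbb N}\Big\{\E\,\Omega_k(\xi)^2+\frac k{n_Q}\Big\}.
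\]
Recall $\Delta$ from \eqref{eq:new}.

\begin{theorem}[Oracle-type bound for an arbitrary shift]\label{thm:oracle}
Let Assumptions~\ref{as:reg} and~\ref{as:smart} hold. For every displacement bound $\xi$ and every $\tau>0$, with probability at least $1-6e^{-\tau}$,
\begin{equation}\label{eq:oracle}
\cE^Q(\hat m)+\hat\cE^Q(\hat m)\lesssim\Delta+\Psi(\xi)+\frac{\log p+\tau}{n_Q}+\delta_f .
\end{equation}
\end{theorem}

Since $\Omega_k(1)=k^{-\gamma_P}$, we always have $\Psi(\xi)\lesssim n_Q^{-2\gamma_P/(2\gamma_P+1)}$. So no shift costs more than the target-only rate. If a fraction $\kappa$ of the target is not covered by the source, a Bernoulli variable $\xi$ gives $\Psi(\xi)\asymp\varphi(\sqrt\kappa,\gamma_P)+1/n_Q$.

\subsection{Optimal bounds for hierarchical composition models}

\begin{theorem}[Explicit rates]\label{thm:rate}
Let Assumptions~\ref{as:reg} and~\ref{as:smart} hold, and let $\tau>0$. Each bound below holds with probability at least $1-6e^{-\tau}$.
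\begin{enumerate}
\item[(a)] Let $\varepsilon\in[0,1]$. Suppose that some displacement bound has $\E\xi^2\le\varepsilon^2$, or that the conditions of Proposition~\ref{prop:disp} hold. Then
\[
\cE^Q(\hat m)+\hat\cE^Q(\hat m)\lesssim\Delta+\Phi(\varepsilon)+\frac{\log p+\tau}{n_Q}+\delta_f .
\]
\item[(b)] In (V1) or (V2), suppose that the law of $x^Q$ is at most $c_0$ times the law of $x^P$. Then
\[
\cE^Q(\hat m)+\hat\cE^Q(\hat m)\lesssim\Delta+\frac{|J|\log p+\tau}{n_Q}+\delta_f+\frac{\log p}{n_P+n_Q}+\frac{\log(1/\nu_Q)}{n_Q}.
\]
\end{enumerate}
\end{theorem}

Part (b) is the setting of \cite[Theorem 3]{CFGY}. That theorem also assumes $n_P\gtrsim(\log p)^{2\gamma_P+1}$ and $\log(1/\nu_Q)\lesssim\log n_Q$, and then $\Delta$ absorbs our last two terms. With $\tau$ a multiple of $\log p$ and $\nu\asymp1$, we obtain \eqref{eq:old} without the logarithms of the sample sizes.

\begin{remark}[When the source helps]
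Consider when $\Phi(\varepsilon)$ is of smaller order than the target-only rate $n_Q^{-2\gamma_P/(2\gamma_P+1)}$. If $\alpha>0$, this happens exactly when $\varepsilon\ll n_Q^{-1/(2\beta+t)}$ for every $(\beta,t)\in\cP^P$ with $\beta/t=\gamma_P$. The shift need only be smaller than the target-only bandwidth. If $\alpha=0$, it happens exactly when $\varepsilon\ll n_Q^{-\gamma_P/(2\gamma_P+1)}$. The shift must then be smaller than the target-only error.
\end{remark}

\subsection{Minimax optimal lower bound}

Fix $1\le r\le d$, $p\ge4d$ and $(l^P,\cP^P,l,\cP)$. Let $c_0$ be large in terms of $d$, and $R$ large in terms of $(d,c_0)$. Consider the models that satisfy Assumptions~\ref{as:reg} and~\ref{as:smart}, with both loading matrices pervasive and independent $N(0,1)$ noise. We define two subclasses.
\begin{itemize}
\item $\mathfrak P(\xi)$ contains those for which $\xi$ is a displacement bound.
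\item $\mathfrak L(\varepsilon)$ contains those of version (V1) in which $(f,u)$ has independent coordinates and the same law in both domains, and $\norm{B^Q-B^P}_{\max}\le\varepsilon$.
\end{itemize}

\begin{theorem}[Exact minimax rate]\label{thm:lower}
For every random variable $\xi\in[0,1]$ and every $\varepsilon\in[0,1]$,
\begin{align*}
\inf_{\widetilde m}\sup_{\mathfrak P(\xi)}\E\,\cE^Q(\widetilde m)&\asymp1\wedge\Big\{\Delta+\Psi(\xi)+\frac{\log p}{n_Q}+\frac1p\Big\},\\
\inf_{\widetilde m}\sup_{\mathfrak L(\varepsilon)}\E\,\cE^Q(\widetilde m)&\asymp1\wedge\Big\{\Delta+\Phi(\varepsilon)+\frac{\log p}{n_Q}+\frac1p\Big\}.
\end{align*}
The infima are over all estimators based on the two samples. The lower bounds persist if the loadings and latent laws are known, and if $B^Q-B^P$ has at most one nonzero entry.
\end{theorem}

Thus \eqref{eq:oracle} is sharp for every displacement distribution. In particular, no estimator retains the rate \eqref{eq:old} on $\mathfrak L(\varepsilon)$ once $\Phi(\varepsilon)$ dominates it. The hard instances use discrete latent variables, which the assumptions of \cite{CFGY} allow. Regular latent densities may permit a smaller shift term.

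The last result explains why we keep many source fits.

\begin{proposition}[A frozen model with a small head]\label{prop:frozen}
Let $L\in\mathbb N$, and let $\cM$ be any family of at most $e^L$ predictors built from the source sample and the loadings. Then
\[
\sup_{\mathfrak L(\varepsilon)}\E\min_{m\in\cM}\cE^Q(m)\gtrsim\Omega_L(\varepsilon)^2 .
\]
\end{proposition}

In \eqref{eq:example}, take $\cP^P=\{(2,4)\}$ and $\gamma=2$. A sieve of heads with $L\asymp n_Q^{1/5}$ suffices to estimate $h$ at its optimal rate. Placed on any one frozen source model, it has worst-case risk at least of order $n_Q^{-3/5}$, whereas $\Phi(\varepsilon)=n_Q^{-2/3}$.

\appendix
\section*{Appendix}

\noindent\textbf{Overview of Appendix.} Appendix~\ref{app:A} proves the propositions of Section~\ref{sec:factor}. Appendix~\ref{app:B} states three lemmas and proves the results of Section~\ref{sec:main}. Appendix~\ref{app:C} proves the lemmas. We write $n=n_Q$ throughout.

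\section{Proofs for factor transfer in Section~\ref{sec:factor}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:singular}]
Choose $w$ with $w^\top B^P=0$ and $w^\top B^Q\ne0$. Let $b<\infty$ be the essential supremum of $w^\top u$. Then $\pr(w^\top x^P>b)=0$. The variable $w^\top B^Qf$ is centered and has positive variance, so it exceeds some $\eta>0$ with positive probability. Also $\pr(w^\top u>b-\eta)>0$. By independence, $\pr(w^\top x^Q>b)>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disp}]
Use the same $(f,u)$ in both domains, and take $\xi=1\wedge\norm{z^Q-z^P}$. The vector $v=(B^Q-B^P)f$ has entries $O(\varepsilon)$. The difference $z^Q-z^P$ is $0$ in (V3) and $v_{J^P}$ in (V2). In (V1), since $AB^P=I$,
\[
z^Q-z^P=\big[A(u+v),\ v_{J^P}-(B^PA(u+v))_{J^P}\big].
\]
By \eqref{eq:A}, $\norm{Av}\lesssim\varepsilon$ and $\E\norm{Au}^2\lesssim(1\wedge r)/p$. The claim follows.
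\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
Assume $r\ge1$ and fix one matrix $W$ of the list. The first $r$ rows of $p^{-1}W^\top B$ form the matrix $F(B^\top B/p)+Y$. Here $F$ has i.i.d.\ rows $f_i^\top$ and $Y$ has rows $u_i^\top B/p$. Weak dependence gives $\E\norm Y_F^2\lesssim1/p$.

Expanding the determinant and using $\E ff^\top=I$ gives $\E\det(F)^2=r!\ge1$. Since $F$ is bounded, $\det(F)^2\ge1/2$ with probability at least $c$. On that event $\nu_{\min}(F)\ge c$. By pervasiveness and Markov's inequality for $Y$, we get $\nu_{\min}(p^{-1}W^\top B)\ge c$ with probability at least $c$ when $p\ge C$. The $L$ matrices are independent, which proves the claim.
\end{proof}

\section{Proofs for the fine-tuning estimator in Section~\ref{sec:main}}\label{app:B}

\subsection{Technical lemmas}

For each term in \eqref{eq:Omega}, the term is nondecreasing in $\varepsilon$, and its ratio to $\varepsilon$ is nonincreasing and at most one. Hence $\Omega_k$ is nondecreasing, and for $\varepsilon>0$,
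\begin{equation}\label{eq:scale}
\Omega_k(\varepsilon)\le\varepsilon,\qquad\Omega_k(\varepsilon')\le(1\vee\varepsilon'/\varepsilon)\,\Omega_k(\varepsilon).
\end{equation}
For a constant displacement $\varepsilon\in[0,1]$ we also have
\begin{equation}\label{eq:PsiPhi}
\Phi(\varepsilon)\le\Psi(\varepsilon)\le2\Phi(\varepsilon)+1/n .
\end{equation}
This is clear for $\varepsilon=0$. Otherwise, note that $\varphi=\varphi(\rho,\theta)$ satisfies $\rho^2k^{-2\theta}=\varphi\cdot(n\varphi/k)^{2\theta}$. If $k\ge n\Phi(\varepsilon)$, this identity bounds the square of every term of \eqref{eq:Omega} by $\Phi(\varepsilon)$. Taking $k=\lceil n\Phi(\varepsilon)\rceil$ gives the upper bound. If $k<n\Phi(\varepsilon)$, apply the identity to both members of the pair that attains the maximum in \eqref{eq:Phi}. It gives $\Omega_k(\varepsilon)^2\ge\Phi(\varepsilon)$, and the lower bound follows.

\begin{lemma}[Cells control increments]\label{lem:cell}
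We have $\log|\mathfrak U_k|\lesssim k$, and every member of every cell is $C$-Lipschitz. For each $k$, there is a cell $V_k\in\mathfrak U_k$ containing $h$ whose members are all within $Ck^{-\gamma}$ of $h$ in supremum norm. There is also a cell $U_k\in\mathfrak U_k$ containing $g^P$ such that, for all $g\in U_k$ and all $z,z'$,
\begin{align}
\norm{g-g^P}_\infty&\lesssim k^{-\gamma_P},\label{eq:sup}\\
|(g-g^P)(z)-(g-g^P)(z')|&\lesssim\Omega_k(1\wedge\norm{z-z'}).\label{eq:inc}
\end{align}
\end{lemma}

\begin{lemma}[Adapters]\label{lem:adapter}
Let $\nu_*>0$. Suppose that $z\in[-R,R]^D$ satisfies \eqref{eq:input} in domain $*$, with a set $S$ of size at most $d$ in place of $J^P$. Then some adapter $a$ satisfies
\[
\E\norm{a(x^*)-z}^2\lesssim\frac{1\wedge r}{p\nu_*^2}+\frac1{n^2},\qquad\ell(a)\lesssim|S|\log p+\log(n/\nu_*).
\]
\end{lemma}

The next lemma is a version of Barron's complexity regularization bound \cite{Barron}.

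\begin{lemma}[Penalized fits]\label{lem:pls}
Let $\cM$ be a fixed countable family of predictors bounded by $R$, with code length $\ell$. Let $\widetilde m$ minimize \eqref{eq:pls} on the sample from domain $*$. For each $m_0\in\cM$ and $\tau>0$, with probability at least $1-3e^{-\tau}$,
\[
\cE^*(\widetilde m)+\hat\cE^*(\widetilde m)\lesssim\cE^*(m_0)+\{\ell(m_0)+\tau\}/n_* .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:oracle}}

The left side of \eqref{eq:oracle} is at most $8R^2$. We may therefore assume $\delta_f\le1$, which implies $\log(1/\nu)\le\log p$. Since $\gamma\le d$, we also have $(\log n)/n\lesssim\Delta$. Expectations below are over fresh observations, with the samples fixed.

\paragraph{Step I: Reduce to one good feature.} Condition on the source sample and fix a feature $s$. Let $V=V_k$ with $k=\lceil n^{1/(2\gamma+1)}\rceil$. Let $a''$ be the adapter of Lemma~\ref{lem:adapter} for $[f^Q,u^Q_J]$. By Lemma~\ref{lem:cell}, the candidate $m_0=g_V(a'',s)$ satisfies
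\[
|m_0(x^Q)-m^Q|\lesssim k^{-\gamma}+\norm{a''(x^Q)-[f^Q,u_J^Q]}+|s(x^Q)-g^P(z^Q)|.
\]
Apply Lemma~\ref{lem:pls} to the family \eqref{eq:est}. With conditional probability at least $1-3e^{-\tau}$,
\begin{equation}\label{eq:step1}
\cE^Q(\hat m)+\hat\cE^Q(\hat m)\lesssim\E|s(x^Q)-g^P(z^Q)|^2+\Delta+\delta_f+\frac{\ell(s)+|J|\log p+\log(1/\nu_Q)+\tau}n .
\end{equation}

\paragraph{Step II: Choose the feature.} Let $U=U_k$, for a level $k$ to be chosen below. Let $a'$ be the adapter for $z^Q$. If $n_P\ge n$, let $a$ be the adapter for $z^P$. Otherwise let $a$ be a source adapter with $T=0$ and $S=\emptyset$. The triple $(U,a,a')$ is not random. Put $\hat g=\hat g_{U,a}$ and $s=\hat g\circ a'$. The function $\hat g$ lies in $U$, so it is $C$-Lipschitz. Therefore
\begin{equation}\label{eq:step2}
\ell(s)\lesssim k+\log(np),\qquad\E|s(x^Q)-g^P(z^Q)|^2\lesssim\E|(\hat g-g^P)(z^Q)|^2+\delta_f+n^{-2}.
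\end{equation}

\paragraph{Step III: The case $n_P<n$.} Take $k=\lceil n^{1/(2\gamma_P+1)}\rceil$. By \eqref{eq:sup}, $\norm{\hat g-g^P}_\infty^2+k/n\lesssim\Delta$. Then \eqref{eq:step1} and \eqref{eq:step2} give \eqref{eq:oracle}, even without the term $\Psi(\xi)$.

\paragraph{Step IV: The case $n_P\ge n$.} Let $k$ attain the minimum in $\Psi(\xi)$. Let $U'=U_{k'}$ with $k'=\lceil n_P^{1/(2\gamma_P+1)}\rceil$. The cells $U$ and $U'$ intersect, because both contain $g^P$. Hence $g_{U,U'}\circ a$ is a candidate in the fit that defines $\hat g$. By \eqref{eq:sup} and Lemma~\ref{lem:adapter},
\[
\cE^P(g_{U,U'}\circ a)+\ell(U')/n_P\lesssim\Delta+\delta_f .
\]
Apply Lemma~\ref{lem:pls} to this one fit, and use the Lipschitz property of $\hat g$ to replace $a(x^P)$ by $z^P$. With probability at least $1-3e^{-\tau}$,
\[
\E|(\hat g-g^P)(z^P)|^2\lesssim\Delta+\delta_f+\tau/n .
\]
Now let $(z,z')$ be the pair in Definition~\ref{def:disp}, drawn independently of the data. Since $\hat g\in U_k$, \eqref{eq:inc} gives
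\begin{align*}
\E|(\hat g-g^P)(z^Q)|^2&\lesssim\E|(\hat g-g^P)(z')|^2+\E\,\Omega_k(1\wedge\norm{z-z'})^2\\
&\le c_0\,\E|(\hat g-g^P)(z^P)|^2+\E\,\Omega_k(\xi)^2 .
\end{align*}
Substituting into \eqref{eq:step2} and \eqref{eq:step1} proves \eqref{eq:oracle}.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}

(a) In either case, some displacement bound satisfies $\varepsilon':=(\E\xi^2)^{1/2}\lesssim\varepsilon\vee\delta_f^{1/2}$. By \eqref{eq:scale},
\[
\E\,\Omega_k(\xi)^2\le2\,\Omega_k(\varepsilon')^2\lesssim\Omega_k(\varepsilon)^2+\delta_f .
\]
Thus $\Psi(\xi)\lesssim\Phi(\varepsilon)+1/n+\delta_f$ by \eqref{eq:PsiPhi}, and Theorem~\ref{thm:oracle} applies.

(b) Again assume $\delta_f\le1$. If $n_P<n$, the claim follows from Step III. Let $n_P\ge n$, and take $U'$ and $a$ as in Step IV. Apply Lemma~\ref{lem:pls} to $\hat s$ with the candidate $g_{U'}\circ a$. With probability at least $1-3e^{-\tau}$,
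\[
\cE^P(\hat s)\lesssim\Delta+\delta_f+(\log p+\tau)/n_P .
\]
We have $\E\norm{Z(x^P)-z^P}^2\lesssim\delta_f$, by \eqref{eq:A} in (V1) and trivially in (V2). The density ratio bound then gives
\[
\E|\hat s(x^Q)-g^P(Z(x^Q))|^2\le c_0\,\E|\hat s(x^P)-g^P(Z(x^P))|^2\lesssim\cE^P(\hat s)+\delta_f .
\]
Now use \eqref{eq:step1} with $s=\hat s$ and $\ell(\hat s)=1$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Upper bounds.} If $p$ or $n$ is bounded by a constant, the right sides are of order one and there is nothing to prove. Otherwise let $L=\lfloor n/(2d)\rfloor$, and build $\cW^Q$ from $Ld$ held-out target covariates. If $n_P\ge n$, build $\cW^P$ in the same way. If $n_P<n$, discard the source sample and take $\cW^P=\{0\}$. These changes affect the rates only by constant factors. By Proposition~\ref{prop:W}, $\delta_f\lesssim1/p$ outside an event of probability $2e^{-cL}\lesssim1/n$. The loss is bounded, so integrating Theorems~\ref{thm:oracle} and~\ref{thm:rate}(a) over $\tau$ gives both upper bounds.

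\medskip
For the lower bounds, let $\cR$ denote either minimax risk. For $\mathfrak L(\varepsilon)$, set $\xi\equiv\varepsilon$. By \eqref{eq:PsiPhi}, it suffices to bound $\cR$ below by a constant times each of $\Delta$, $\Psi(\xi)$, $1\wedge(\log p)/n$ and $1/p$.

In all constructions, the first $d$ rows of $B^P$ are zero. The other rows cycle through the standard basis of $\R^r$. Then $\lambda_{\min}(B^{P\top}B^P)\ge p/(2d)$. We reveal the latent variables of both samples to the estimator, which can only lower the risk.

\paragraph{Step I: The design.} Fix a pair $(\beta,t)$ and $k\in\mathbb N$. Put $b=1/\lceil k^{1/t}\rceil$. Let $\Gamma$ be the set of midpoints of the partition of $[-\frac12,\frac12]$ into intervals of length $b$. Put $K=|\Gamma^t|\ge k$.

Let $f$ have independent Rademacher coordinates. Let $\bar u=(u_1,\dots,u_t)$ be uniform on $\Gamma^t$ and independent of $f$, and let all other $u_j$ be zero. Take $J=J^P=[t]$. The target covariate is obtained by adding
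\[
\eta=\zeta\cdot(\xi\wedge b/8)
\]
to the first coordinate, where $\zeta$ is a random sign.
\begin{itemize}
\item For $\mathfrak L(\varepsilon)$, take $\zeta=f_1$. This amounts to setting $B^Q_{11}=\varepsilon\wedge b/8$ and changing nothing else.
\item For $\mathfrak P(\xi)$, take $\zeta$ and $\xi$ independent of each other and of $(f,u)$. Set $B^Q=B^P$ and $u^Q_1=u_1+\eta$.
\end{itemize}
The first $d$ columns of $A$ vanish. So in both cases (V1) gives $z^P=[f,\bar u]$ and $z^Q=[f,\bar u+\eta e_1]$, where $e_1$ is the first basis vector. In particular, $\xi$ is a displacement bound. The same is true if we set $\eta=0$. Our functions will depend only on the block $\bar u$, whose argument we denote by $v\in\R^t$.

Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and has support in $(-\frac12,\frac12)$. Put $\chi_w(v)=\prod_i\chi((v_i-w_i)/b)$ for $w\in\Gamma^t$. We use the usual scaling fact for disjoint bumps. If $\psi$ has bounded $\beta$-H\"older norm and support in $(-\frac12,\frac12)^t$, then $b^\beta\sum_w\pm\psi((v-w)/b)$ has bounded $\beta$-H\"older norm, uniformly in $b$ and in the signs.

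\paragraph{Step II: Assouad's argument.} Each family below is indexed by $\sigma\in\{-1,1\}^{\Gamma^t}$. On the event $\{\bar u=w\}$, the regression values depend on $\sigma$ only through $\sigma_w$. Call the absolute difference between the two target values the \emph{gap}. Its conditional mean square $\Lambda^2$ will not depend on $w$. Let $n'=n$ if the source law does not depend on $\sigma$. Let $n'=n_P+n$ if the two domains have the same law. We claim that
\begin{equation}\label{eq:assouad}
\cR\gtrsim\Lambda^2\wedge k/n' .
\end{equation}
The argument is standard \cite[Chapter 2]{Tsy}. Multiply the function by a number in $(0,1]$, so that $\Lambda^2$ is replaced by $\Lambda^2\wedge K/n'$. Flipping one sign then gives Kullback--Leibler divergence $n'\Lambda^2/(2K)\le1/2$, and hence total variation at most $1/2$. For any predictor, the two losses on $\{\bar u=w\}$ sum to at least $\Lambda^2/(2K)$. So each $w$ contributes at least $\Lambda^2/(8K)$ to the risk averaged over $\sigma$. Summing over $w$ proves \eqref{eq:assouad}.

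\paragraph{Step III: The term $\Delta$.} This step follows \cite{CFGY}. Set $\eta=0$ and use the functions $cb^\beta\sum_w\sigma_w\chi_w$, for which $\Lambda\asymp k^{-\beta/t}$.

First use them as $h$, with $g^P=0$, a pair in $\cP$ attaining $\gamma$, and $k=\lceil n^{1/(2\gamma+1)}\rceil$. Next use them as $g^P$, with $h$ equal to its last argument, a pair in $\cP^P$ attaining $\gamma_P$, and $k=\lceil(n_P+n)^{1/(2\gamma_P+1)}\rceil$. By \eqref{eq:assouad}, $\cR\gtrsim\Delta\ge1/n$.

\paragraph{Step IV: Loss of one derivative.} In Steps IV and V, $h$ equals its last argument. For $(\beta,t)\in\cP^P$, let
\[
g^P_\sigma(v)=c\,b^{\beta-1}\sum_w\sigma_w(v_1-w_1)\chi_w(v).
\]
For small $c$, this belongs to $\cC(\beta,t)$. It vanishes on $\Gamma^t$, so the source law does not depend on $\sigma$. At the target point $w+\eta e_1$, it equals $cb^{\beta-1}\sigma_w\eta$. The gap is
\begin{equation}\label{eq:gapA}
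2c\,b^{\beta-1}(\xi\wedge b/8)\gtrsim k^{-\beta/t}\wedge\xi k^{-(\beta-1)/t}.
\end{equation}

\paragraph{Step V: Interaction between two layers.} Take $(\beta,t)\in\cP^P$ with $\beta/t=\gamma_P$. The last term of $\Omega_k(\xi)$ is
\[
\omega=\xi^\alpha k^{-\gamma_P}\wedge\xi k^{-\alpha\gamma_P}.
\]
If $\alpha=1$, then $\omega=\xi k^{-\beta/t}$ is at most a constant times the gap \eqref{eq:gapA}. The same holds for every $\alpha$ on the event $\{\xi>b/8\}$, because $\omega\le k^{-\beta/t}$.

Now let $\alpha<1$. Then $l^P\ge2$, and $(1+\alpha,t')\in\cP^P$ for some $t'$. Put $\rho=cb^\beta\le b/8$ and define
\[
F_\sigma(v)=v_1+\rho\sum_{w\in\Gamma^t}\sigma_w\chi_w(v),\qquad
G(y)=c\sum_{y_0\in\Gamma}|y-y_0|^{1+\alpha}\chi\Big(\frac{y-y_0}b\Big).
\]
For small $c$, we have $F_\sigma\in\cC(\beta,t)$. Its range lies in $[-R,R]$ because the bumps vanish for $|v_1|\ge1/2$. The scaling fact with $\psi(y)=|y|^{1+\alpha}\chi(y)$ shows that $G\in\cC(1+\alpha,t')$, viewed as a function of its first argument. Hence $g^P_\sigma=G\circ F_\sigma$ belongs to $\cH(D,l^P,\cP^P)$.

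Since $|\eta|+\rho\le b/4$, all the relevant cutoffs equal one, and
\[
g^P_\sigma(w)=c\rho^{1+\alpha},\qquad g^P_\sigma(w+\eta e_1)=c\,|\eta+\sigma_w\rho|^{1+\alpha}.
\]
So the source law again does not depend on $\sigma$. Put $\rho_+=\rho\vee|\eta|$ and $\rho_-=\rho\wedge|\eta|$. The gap is
\[
c\big\{(\rho_++\rho_-)^{1+\alpha}-(\rho_+-\rho_-)^{1+\alpha}\big\}\ge c\,\rho_-\rho_+^\alpha=c\,\big(|\eta|^\alpha\rho\wedge|\eta|\rho^\alpha\big).
\]
On $\{\xi\le b/8\}$ we have $|\eta|=\xi$. Since $\rho\asymp k^{-\gamma_P}$, the gap there is at least a constant times $\omega$.

\paragraph{Step VI: The term $\Psi(\xi)$.} For each $t$, only the smallest $\beta$ matters in \eqref{eq:Omega}, so $\Omega_k$ is a maximum of at most $d+1$ terms. By Steps IV and V, for every $k$ one of these families satisfies
\begin{equation}\label{eq:gap}
\Lambda^2\gtrsim\E\,\Omega_k(\xi)^2 .
\end{equation}
By \eqref{eq:assouad}, $\cR\gtrsim\E\,\Omega_k(\xi)^2\wedge k/n$ for all $k$. Let $k_0$ be the least $k$ with $\E\,\Omega_k(\xi)^2\le k/n$. Then $\Psi(\xi)\le2k_0/n$. If $k_0\ge2$, the choice $k=k_0-1$ gives $\cR\gtrsim k_0/n$. If $k_0=1$, Step III gives the same bound. Thus $\cR\gtrsim\Psi(\xi)$.

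\paragraph{Step VII: Variable selection and factor error.} These two bounds go back to \cite{FG}. We include proofs for our classes. Take $B^Q=B^P$ and $g^P=0$. For $\mathfrak P(\xi)$, take $z^P=z^Q=0$.

Let all coordinates of $(f,u)$ be independent Rademacher variables. Consider $m^Q=\delta u_j$ for $j\in[p]$, where $\delta^2=1\wedge(\log p)/(4n)$. The pairwise squared distances are $2\delta^2$. The pairwise Kullback--Leibler divergences are $n\delta^2\le(\log p)/4$. Since $p\ge8$, Fano's inequality gives $\cR\gtrsim\delta^2$.

Finally, let the $u_j$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Let the $f_i$ be independent copies rescaled to unit variance, and take $m^Q=f_1$. We use van Trees' argument \cite{GL}. Let $Y$ be the derivative in $f_1$ of the log joint density of $(f,x)$. It is a sum of independent centered terms, and $\E Y^2\le\pi^2(p+1)$. For every square-integrable predictor $m$, integration by parts in $f_1$ gives $\E[(m(x)-f_1)Y]=1$. By the Cauchy--Schwarz inequality, $\cE^Q(m)\ge1/\{\pi^2(p+1)\}$.\qed

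\subsection{Proof of Proposition~\ref{prop:frozen}}

Use a family satisfying \eqref{eq:gap} with $k=16L$, and draw $\sigma$ uniformly. The source law does not depend on $\sigma$, so $\cM$ is independent of $\sigma$. For $m\in\cM$, let $\sigma_w(m)$ be the sign whose regression function is nearer to $m$ in $L_2$ on $\{\bar u=w\}$. Each $w$ with $\sigma_w(m)\ne\sigma_w$ contributes at least $\Lambda^2/(4K)$ to $\cE^Q(m)$.

By Hoeffding's inequality and a union bound, the probability that some $m\in\cM$ has at most $K/4$ wrong signs is at most $e^{L-K/8}\le e^{-1}$. Hence
\[
\E\min_{m\in\cM}\cE^Q(m)\gtrsim\Lambda^2\gtrsim\Omega_{16L}(\varepsilon)^2\gtrsim\Omega_L(\varepsilon)^2 .
\]
The supremum over the class is at least this average over $\sigma$.\qed

\section{Proofs of auxiliary results}\label{app:C}

\subsection{Proof of Lemma~\ref{lem:cell}}

\paragraph{Step I: Count the cells.} Fix $k,t,j$. Let $G\in\cC(\beta,t)$ with $N^{-\beta}\le2^{-j}$. Within distance $C/N$ of any point, $G$ differs from its Taylor polynomial at that point by $O(2^{-j})$. This polynomial has degree less than $d$. So, along a grid line, the $d$-th differences of the integers $\lfloor2^jG(w)\rfloor$ are bounded by $C$.

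Each of the first $d$ entries on a line takes at most $C2^j\le CN^d$ values. Given the earlier entries, each later entry takes at most $C$ values. A line therefore has at most $e^{CN}$ patterns. There are $(N+1)^{t-1}$ lines parallel to the first axis, and $N^t\lesssim k$. Hence there are at most $e^{Ck}$ arrays. There are $O(\log N)$ values of $j$, and boundedly many trees and leaf labels. This gives $\log|\mathfrak U_k|\lesssim k$. Members of cells are compositions of boundedly many $C$-Lipschitz maps, so they are $C$-Lipschitz.

\paragraph{Step II: Bound the diameter of a component cell.} Let $G$ and $\widetilde G$ have the same $j$ and the same array, and fix a point $v$. Take a block of $d^t$ adjacent grid points whose convex hull contains $v$. Let $\Pi$ be the difference of the Taylor polynomials of $G$ and $\widetilde G$ at $v$. Then $|\Pi|\lesssim2^{-j}$ on the block.

A polynomial of degree less than $d$ is determined by its values on such a block. After rescaling the mesh to one, equivalence of norms gives $|\Pi(v)|\lesssim2^{-j}$ and $\norm{\nabla\Pi(v)}\lesssim N2^{-j}$. The first bound shows that $\norm{G-\widetilde G}_\infty\lesssim2^{-j}$. If $N2^{-j}<1$, both functions have smoothness greater than one, so $\nabla\Pi(v)=\nabla(G-\widetilde G)(v)$. Then $\mathrm{Lip}(G-\widetilde G)\lesssim N2^{-j}$. If $N2^{-j}\ge1$, this last bound is trivial.

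Assign $G\in\cC(\beta,t)$ to its cell with $j=\lfloor\beta\log_2N\rfloor$. Every $\widetilde G$ in that cell then satisfies
\begin{equation}\label{eq:comp}
\norm{G-\widetilde G}_\infty\lesssim k^{-\beta/t},\qquad\mathrm{Lip}(G-\widetilde G)\lesssim k^{-(\beta-1)/t}.
\end{equation}
Doing this at every node of $g^P$ defines $U_k$, and doing it for $h$ defines $V_k$.

\paragraph{Step III: Propagate through the tree.} At a given node, write the true function as $G\circ F$ and the competitor as $\widetilde G\circ\widetilde F$. Here $F$ and $\widetilde F$ are the vectors of functions computed by the children. Decompose
\begin{equation}\label{eq:split}
G\circ F-\widetilde G\circ\widetilde F=(G-\widetilde G)\circ\widetilde F+\{G\circ F-G\circ\widetilde F\}.
\end{equation}
By \eqref{eq:comp} and induction on the depth, the supremum norm bounds hold at every node. This proves \eqref{eq:sup} and the claim for $h$.

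For \eqref{eq:inc}, fix $z,z'$. Put $\varepsilon=\norm{z-z'}$ and $\rho=k^{-\gamma_P}$. By the increment of a function we mean the difference of its values at $z$ and $z'$. We show by induction that the increment of \eqref{eq:split} is $O(\Omega_k(\varepsilon))$.

By \eqref{eq:comp} and the Lipschitz property of $\widetilde F$, the first term has increment
\[
O\big(k^{-\beta/t}\wedge\varepsilon k^{-(\beta-1)/t}\big).
\]
The second term vanishes if the children are leaves. Otherwise $l^P\ge2$, and so $\beta\ge1+\alpha$. Put
\[
(w_1,w_2,w_3,w_4)=\big(F(z),\widetilde F(z),F(z'),\widetilde F(z')\big).
\]
The increment of the second term is $I=G(w_1)-G(w_2)-G(w_3)+G(w_4)$. The supremum norm bound, the Lipschitz bound and the induction hypothesis give, respectively,
\begin{gather*}
\norm{w_1-w_2}+\norm{w_3-w_4}\lesssim\rho,\qquad\norm{w_1-w_3}+\norm{w_2-w_4}\lesssim\varepsilon,\\
\norm{w_1-w_2-w_3+w_4}\lesssim\Omega_k(\varepsilon).
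\end{gather*}

If $\alpha=0$, the first two bounds give $|I|\lesssim\rho\wedge\varepsilon$. This is the last term of \eqref{eq:Omega}.

If $\alpha>0$, then $\nabla G$ is bounded and $\alpha$-H\"older. Let $\nabla_{ij}$ be its average over the segment from $w_j$ to $w_i$. Then
\[
I=\nabla_{12}^\top(w_1-w_2-w_3+w_4)+(\nabla_{12}-\nabla_{34})^\top(w_3-w_4),
\]
so $|I|\lesssim\Omega_k(\varepsilon)+\varepsilon^\alpha\rho$. Exchanging $w_2$ and $w_3$ leaves $I$ unchanged, and gives $|I|\lesssim\Omega_k(\varepsilon)+\rho^\alpha\varepsilon$. Hence
\[
|I|\lesssim\Omega_k(\varepsilon)+(\varepsilon^\alpha\rho\wedge\varepsilon\rho^\alpha)\lesssim\Omega_k(\varepsilon).
\]
This completes the induction. The cube is bounded, so $\varepsilon\lesssim1\wedge\varepsilon$, and \eqref{eq:scale} gives \eqref{eq:inc}.\qed

\subsection{Proof of Lemma~\ref{lem:adapter}}

We drop the superscript $*$. If $r\ge1$, choose $W\in\cW$ such that $H=p^{-1}W^\top B$ has $\nu_{\min}(H)\ge\nu_*$. Let $H^+$ be the pseudo-inverse of $H$. As in \cite{FG}, put
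\[
\check f=H^+p^{-1}W^\top x=f+H^+p^{-1}W^\top u,\qquad\check u_S=x_S-(B\check f)_S .
\]
Weak dependence gives $\E\norm{p^{-1}W^\top u}^2\lesssim1/p$. Also $\check u_S-u_S=(B(f-\check f))_S$. With the matrix $M$ of \eqref{eq:input}, it follows that
\[
\E\norm{M[\check f,\check u_S]-z}^2\lesssim(1\wedge r)/(p\nu_*^2).
\]
If $r=0$, the same bound holds with $\check u_S=x_S=u_S$.

We can write $M[\check f,\check u_S]=T_0[p^{-1}W^\top x,x_S]$ with $\norm{T_0}_{\max}\lesssim1/\nu_*$. Round the entries of $T_0$ to $n^{-1}\mathbb Z$. The inputs are bounded, so this changes the output by $O(1/n)$. Clipping does not increase the distance to $z$. The bound on $\ell(a)$ follows from its definition.\qed

\subsection{Proof of Lemma~\ref{lem:pls}}

Let $\bar m(x)=\E[y\mid x]=\E[m^*\mid x]$ and $\delta_m=m-\bar m$. Then $\cE^*(m)=\E\delta_m^2+\cE^*(\bar m)$ and $|\delta_m|\le2R$. Given $x$, the variable $\zeta=y-\bar m(x)$ is centered and sub-Gaussian. So $\E[e^{v\zeta}\mid x]\le e^{C_1v^2/2}$ for all real $v$, where $C_1$ depends only on $(c_0,R)$. Put $\theta=(4C_1)^{-1}\wedge(6R^2)^{-1}$, and let $\lambda\ge2/\theta$.

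Let $X_m=(y-m)^2-(y-\bar m)^2=\delta_m^2-2\zeta\delta_m$. On $[0,1]$ we have $e^{-v}\le1-v/2$ and $e^v\le1+2v$. Therefore
\begin{gather*}
\E e^{-\theta X_m}\le\E e^{-\theta\delta_m^2/2}\le e^{-\theta\E\delta_m^2/4},\qquad
\E e^{\theta X_m}\le\E e^{3\theta\delta_m^2/2}\le e^{3\theta\E\delta_m^2},\\
\E e^{\theta(m-m^*)^2}\le e^{2\theta\cE^*(m)}.
\end{gather*}
Apply Markov's inequality and $\sum_me^{-\ell(m)}\le1$. With probability at least $1-3e^{-\tau}$, the following hold for all $m\in\cM$:
\begin{gather*}
\sum_iX_{m,i}\ge\frac{n_*}4\E\delta_m^2-\frac{\ell(m)+\tau}\theta,\qquad
\sum_iX_{m_0,i}\le3n_*\E\delta_{m_0}^2+\frac\tau\theta,\\
n_*\hat\cE^*(m)\le2n_*\cE^*(m)+\frac{\ell(m)+\tau}\theta .
\end{gather*}
Since $\widetilde m$ minimizes $\sum_iX_{m,i}+\lambda\ell(m)$, the first two inequalities give
\[
\frac{n_*}4\E\delta_{\widetilde m}^2+\frac{\ell(\widetilde m)}\theta\le3n_*\E\delta_{m_0}^2+\lambda\ell(m_0)+\frac{2\tau}\theta .
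\]
This bounds both $\cE^*(\widetilde m)$ and $\ell(\widetilde m)/n_*$ by the claimed quantity. The third inequality then bounds $\hat\cE^*(\widetilde m)$.\qed

\end{document}
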